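# Finite-Time Capacity of the Band-Limited AWGN Channel: The Exceed-Shannon Gain and the Number of Optimal Tones

Claude

*Autonomous unpublished manuscript*

**Abstract**—A band-limited channel with additive white Gaussian noise (AWGN) has capacity $W\log(1+\rho)$ when it is observed forever, and a flat spectrum is optimal. Zhu, Zhang, Wan and Dai observed that a finite window on a stationary signal with a prescribed spectrum can deliver more information per second. In this paper, we optimize over all stationary inputs of bandwidth $W$ and given power, observed for $T$ seconds. We first show that the optimum is the capacity, per second of listening, of a receiver whose windows are unknown to the transmitter. The optimal spectrum is unique and consists of finitely many tones. Then, for every fixed signal-to-noise ratio $\rho$ and $WT\to\infty$, we show that the largest Exceed-Shannon gain is $\frac{\log^2(1+\rho)}{4\pi^2}\log(WT)+O(1)$ nats per window. Finally, in the same regime, we prove our main result: the number of optimal tones in $[-W,W]$ is $2WT+(\frac1{4\pi^2}+o(1))\log^2(WT)$. The constant does not depend on $\rho$.

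**Index Terms**—Finite-time capacity, Exceed-Shannon, capacity-achieving input, $2WT$ theorem, de Branges space.

## I. Introduction

Shannon's theory of the band-limited AWGN channel [1], [2] answers three questions. The capacity is $C_{\rm sh}=W\log(1+\rho)$, where $\rho$ is the signal-to-noise ratio (SNR). The optimal input has a flat spectrum. In a long time $T$, this input uses about $2WT$ real dimensions. All three answers describe the limit $T\to\infty$.

Zhu, Zhang, Wan and Dai [3] asked what replaces this theory when a stationary signal is observed only on $[0,T]$. They proved in an example that the information per second can be larger than its infinite-time value, and named this the Exceed-Shannon phenomenon. They called for a finite-time version of Shannon's formula that could serve as a design target, and asked how the gain can be exploited. In [3] and its sequel [4], however, the input spectrum is prescribed. This leaves open how large the gain can be and which input attains it.

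Two other lines of work are close to these questions. For the flat spectrum, the finite-time information is a sine-kernel determinant, whose asymptotics are classical [5]–[7]. These results do not bound the optimum from above. For the scalar Gaussian channel with an amplitude constraint, Smith [8] proved that the optimal input is discrete. Counting its mass points was a long-standing problem [9], and the $4/3$-power law predicted in [10] was obtained only recently [11]–[13]. We meet a counting problem of this type in the frequency domain, with a different answer and a different proof.

Our contributions, all for white noise and a strict band limit, are as follows.

- For every $T$, we prove a coding theorem for the optimized rate $C^*(T)$, and show that $C^*(T)>C_{\rm sh}$. The optimal spectrum is unique and consists of a finite number $N$ of spectral lines, or tones.
- For fixed $\rho$, we prove that no spectrum beats the flat one by more than a constant per window. Hence, as $WT\to\infty$,
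$$TC^*(T)=WT\log(1+\rho)+\frac{\log^2(1+\rho)}{4\pi^2}\log(WT)+O(1).\tag{1}$$
- Our main result is a second-order $2WT$ theorem for the exact optimizer. For fixed $\rho$, as $WT\to\infty$,
$$N=2WT+\Big(\frac1{4\pi^2}+o(1)\Big)\log^2(WT).\tag{2}$$
Positive and negative frequencies are counted separately, so $N$ is the real dimension of the optimal signal. It follows that almost all optimal tones have nearly equal power and spacing close to $1/T$, as in orthogonal frequency-division multiplexing (OFDM).

*Organization*: Section II defines the capacity and gives its operational meaning. Section III establishes (1), Section IV establishes (2), and Section V concludes. The proofs are in the appendices.

*Notations*: Logarithms are natural, and $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$. We write $z=x+iy$ and $f^\#(z)=\overline{f(\bar z)}$. The positive constants $c,C$ may depend on $\rho$ and on parameters fixed within a proof, but never on $WT$. The relation $f\asymp g$ means $cg\le f\le Cg$.

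## II. The Finite-Time Capacity

In this section, we formulate the optimization in Subsection II-A and identify its value as a channel capacity in Subsection II-B.

### A. The Optimization Problem

Let $X(t)$ be a real zero-mean stationary Gaussian process whose spectral measure $S$ has mass $P$ and is supported in $[-W,W]$. It is observed on $[0,T]$ in AWGN of spectral density $n_0/2$. If $\sigma_k$ are the Mercer eigenvalues of its autocorrelation on $[0,T]$, the mutual information is $I(T;S)=\frac12\sum_k\log(1+2\sigma_k/n_0)$ [2], [3]. A non-Gaussian input with the same spectrum cannot do better. We define
$$C^*(T)=\frac1T\max_S I(T;S).$$

We measure frequency in units of $1/T$, and put
$$\rho=\frac{P}{n_0W},\qquad L=2WT,\qquad a=\frac L2,\qquad \mathcal I=[-a,a].$$
The measure $2TS/n_0$ becomes a measure $\mu$ on $\mathcal I$ of mass $\rho L$. Let $\mathcal H$ be the space of Fourier transforms of $L^2[-\frac12,\frac12]$, with reproducing kernel $k_\zeta(z)=\operatorname{sinc}(z-\bar\zeta)$. Define $\Sigma_\mu$ on $\mathcal H$ by $\langle\Sigma_\mu f,f\rangle=\int|f|^2d\mu$. Then
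$$2I(T;S)=F(\mu):=\log\det(1+\Sigma_\mu).$$
The flat spectrum is $\mu_0=\rho\mathbb 1_{\mathcal I}\,dx$. For it, $\Sigma_{\mu_0}=\rho\Pi$, where $\Pi$ is the prolate concentration operator.

Define the symmetric entire kernel
$$K_\mu(z,\zeta)=\langle(1+\Sigma_\mu)^{-1}k_{\bar\zeta},k_z\rangle,\qquad K_\mu(z)=K_\mu(z,z).$$
It is real for real arguments, and $K_\mu(x)$ is the derivative of $F$ in the direction $\delta_x$. From now on, $\mu$ denotes a maximizer and $K=K_\mu$. As in the theory of D-optimal design [14], first-order optimality gives a number $\lambda$ such that
$$U:=\lambda-K\ge0\ \text{ on }\mathcal I,\qquad U=0\ \text{ on }\operatorname{supp}\mu.\tag{3}$$

### B. The Coding Theorem

Consider a transmitter that does not know when the receiver listens, in the spirit of fountain communication [15]. A code consists of $\mathsf M$ real waveforms with a common period $T_0$, with frequencies in $[-W,W]$, and each with mean power at most $P$. The period is part of the code design.

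The receiver observes $J$ disjoint windows of length $T$. Their starting times modulo $T_0$ are independent and uniform, and are known only to the receiver. The rate is $(\log\mathsf M)/(JT)$. The capacity is the supremum of the rates achievable with vanishing average error probability as $J\to\infty$.

**Theorem 1 (Operational meaning and discreteness).** *For all positive $T,W,P,n_0$, this capacity equals $C^*(T)$, and $C^*(T)>C_{\rm sh}$. The maximizer is unique and even, and has the form*
$$\mu=\sum_{j=1}^Np_j\delta_{x_j},\qquad p_j>0,\quad x_1<\dots<x_N,\quad N<\infty.$$

*Proof:* See Appendix A.

## III. A Finite-Time Shannon-Hartley Formula

In this section, we first bound the optimizer uniformly in $L$, and then compare it with the flat spectrum.

**Lemma 1 (Uniform bounds).** *For $L\ge1$, we have $c\le\lambda\le1-c$, $\|\Sigma_\mu\|\le C$, and $\mu([x,x+1])\le C$ for all $x$. There is a constant $H$ such that $\mu([x-H,x+H])\ge c$ for $x\in\mathcal I$, and $U(x)\le-c$ for real $|x|\ge a+H$.*

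*Proof:* See Appendix B.

The sine-kernel asymptotics of Basor and Widom [6] (see also [7]) state that, for fixed $\rho>0$ and $L\to\infty$,
$$F(\mu_0)=L\log(1+\rho)+\frac{\log^2(1+\rho)}{2\pi^2}\log L+O(1).\tag{4}$$
The following theorem supplies the matching converse.

**Theorem 2 (Largest Exceed-Shannon gain).** *For fixed $\rho>0$ and all $L\ge1$, we have $0\le F(\mu)-F(\mu_0)\le C$. Consequently, (1) holds.*

*Proof:* See Appendix C.

## IV. The Number of Optimal Tones

In this section, we state the main theorem in Subsection IV-A. Subsection IV-B describes the analytic structure of $U$, and Subsection IV-C lists the steps of the proof.

### A. A Second-Order $2WT$ Theorem

**Theorem 3 (Tone count).** *For every fixed $\rho>0$,*
$$\lim_{L\to\infty}\frac{N-L}{\log^2L}=\frac1{4\pi^2}.$$

**Corollary 1 (Emergence of OFDM).** *Let $f_j=x_j/T$ and $P_j=n_0p_j/(2T)$ be the optimal frequencies and powers. For fixed $\rho$ and $L\to\infty$,*
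$$\sum_{j=1}^N\Big(\frac{LP_j}{P}-1\Big)^2=O(\log^2L),\qquad \sum_{j=1}^{N-1}\big|T(f_{j+1}-f_j)-1\big|=o(L).$$

*Proof:* See Appendix H for both statements.

*Remark 1:* By concavity, a spectrum $\mu'$ with $N'$ tones has $F(\mu')\le N'\log(1+\rho L/N')$. Exact OFDM with spacing $1/T$ has $N'\le L+1$, so it loses the entire logarithmic term in (1).

*Remark 2:* The Shannon-Hartley theorem is not contradicted. Here the transmitter is always on, and the rate is counted per second of listening.

### B. The Structure of the Optimality Function

In the rest of this section and in Appendices D–H, $L$ is large. Put $d(x)=a-|x|$ and $D(z)=\operatorname{dist}(z,\mathcal I)$.

Let $\mathbf P=\operatorname{diag}(p_j)$ and $\mathbf\Gamma=(\sqrt{p_jp_l}\operatorname{sinc}(x_j-x_l))_{j,l}$. The matrix $\mathbf\Gamma$ has the same nonzero eigenvalues as $\Sigma_\mu$. Thus $\mathbf R=\mathbf P^{1/2}(1+\mathbf\Gamma)^{-1}\mathbf P^{1/2}$ satisfies $c\mathbf P\le\mathbf R\le\mathbf P$. The Woodbury identity gives $K(z)=1-\sum R_{jl}\operatorname{sinc}(z-x_j)\operatorname{sinc}(z-x_l)$, that is,
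$$K=1+A+e^{-2\pi iz}B+e^{2\pi iz}B^\#,\tag{5}$$
$$A=-\frac1{2\pi^2}\sum_{j,l}\frac{R_{jl}e^{i\pi(x_j-x_l)}}{(z-x_j)(z-x_l)},\qquad B=\frac1{4\pi^2}\sum_{j,l}\frac{R_{jl}e^{i\pi(x_j+x_l)}}{(z-x_j)(z-x_l)}.$$
A decomposition of this form with rational coefficients is unique. Comparing with $\int|z-t|^{-2}d\mu(t)$ and using Lemma 1, we obtain
$$|A|+|B|\le C\min\Big(\frac1D,\frac L{D^2}\Big)\quad(D\ge1),\qquad -A(a+t)\asymp\frac1t\quad(1\le t\le a).\tag{6}$$

Since $|K(z)|\le\|k_z\|^2=\sinh(2\pi y)/(2\pi y)$ and $|U|\le1$ on $\mathbb R$, the function $V=e^{2\pi iz}U$ satisfies, for $y\ge0$,
$$|V|\le\min(1,C/y),\qquad V=-B+O(e^{-2\pi y})\ \text{ where }D\ge1.\tag{7}$$

We also use the standard algebra of integrable kernels [16] and de Branges spaces [17]. Let $k$ be the kernel $\operatorname{sinc}(z-\zeta)$, and let a factor $\mu$ denote integration in the shared variable. We have $(1+k\mu)K=k=K(1+\mu k)$, so multiplication by any function $\psi$ satisfies
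$$[\psi,K]=(1-K\mu)[\psi,k](1-\mu K).\tag{8}$$
Define $E(z)=e^{-i\pi z}-\int K(z,t)e^{-i\pi t}d\mu(t)$. Taking $\psi(z)=z$ in (8) gives
$$K(z,\zeta)=\frac{E^\#(z)E(\zeta)-E(z)E^\#(\zeta)}{2\pi i(z-\zeta)}.\tag{9}$$
From $(1+k\mu)E=e^{-i\pi z}$ we get $E=e^{-i\pi z}\alpha+e^{i\pi z}\beta$, where
$$\alpha=1+\frac1{2\pi i}\int\frac{e^{i\pi t}E(t)}{z-t}d\mu(t),\qquad\beta=-\frac1{2\pi i}\int\frac{e^{-i\pi t}E(t)}{z-t}d\mu(t).\tag{10}$$
These rational functions satisfy
$$\alpha\alpha^\#-\beta\beta^\#=1,\qquad 2\pi iB=\alpha(\beta^\#)'-\alpha'\beta^\#.\tag{11}$$
Indeed, the first expression equals $e^{i\pi z}(E\alpha^\#-E^\#\beta)$, whose residues cancel, and it tends to $1$ at infinity. The second identity follows by comparing (5) and (9). Since $\mu$ is even, $E(-x)=\overline{E(x)}$ and $|\beta(-x)|=|\beta(x)|$.

### C. The Steps of the Proof

The tones are poles of $\beta$, which will give a lower bound on $N$. The interior tones are multiple zeros of $U$, which will give an upper bound. The two bounds meet because optimality fixes the decay rates of $\beta$ and $V$ away from the band edges.

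The first step compares $\mu$ with its translates, as in Nirenberg's difference-quotient method [18].

**Lemma 2 (Comparison with translates).** *There are constants $C,C_1$ such that:*

*(i) $\int_{d(x)\ge\ell}U\,dx\le C/\log\ell$ for $\ell\ge C$.*

*(ii) For $C\le r\le a/C_1$, some point $z$ within distance $1$ of $[a+r,a+C_1r]$ has $|B(z)|\ge cr^{-2}$.*

*Proof:* See Appendix D.

**Lemma 3 (Flatness inside the band).** *We have $|E|\asymp e^{\pi y}$ for $y\ge0$, and $|E^\#/E|\le1-c$ for $y\ge1$. Where $D\ge1$, we have $|\alpha|+|\beta|\le C$ and $|\alpha'|+|\beta'|\le C/D$. Moreover, $|E(x)|^2-\lambda\to0$ as $d(x)\to\infty$, uniformly in $L$.*

*Proof:* See Appendix E.

Put $b=a+\ell_0$, where $\ell_0$ is a large constant, depending only on $\rho$, fixed in Appendix F.

**Lemma 4 (Decay from the edges).** *For every fixed $\gamma\in(\frac12,1)$,*
$$\int_{\mathcal I}U(x)\,d(x)^\gamma\,dx+\int_0^a|\beta(b+t)|^2t^{\gamma-1}dt\le C.$$

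*Proof:* See Appendix F.

**Lemma 5 (Exact edge profile).** *Fix $\tau\in(0,\frac12)$. If $\ell\to\infty$ with $\ell\le L^{1-\tau}$, then*
$$\frac{\log|V(b+\ell\zeta)|}{\log\ell}\longrightarrow-\frac32-\frac{\arg\zeta}{2\pi}$$
*in $L^1_{\rm loc}$ of the upper half-plane.*

*Proof:* See Appendix G.

We use the following compactness principle [19, Thm. 4.1.9].

**(S)** Let $v_n$ be subharmonic on a domain and locally uniformly bounded above. Then a subsequence either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ to a subharmonic function $v$. In the latter case, $\limsup v_n(\zeta_n)\le v(\zeta)$ whenever $\zeta_n\to\zeta$.

By normalization, (S) implies a Harnack inequality. For fixed nonempty compact subsets $Q_1,Q_2$ of a domain, every subharmonic $v\le0$ satisfies $\|v\|_{L^1(Q_1)}\le C|\sup_{Q_2}v|$.

## V. Conclusions

For the band-limited AWGN channel at fixed SNR, we determined the finite-time capacity up to a bounded number of nats per window. The optimal input is a finite set of tones, whose number exceeds $2WT$ by asymptotically $\log^2(WT)/(4\pi^2)$. Our estimates are not uniform in the SNR, and they give no rate of convergence in Theorem 3. The constant term in (1), the next term in (2), and the case of colored noise remain open.

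## Appendix A: Proof of Theorem 1

*The maximizer.* The map $\mu\mapsto\Sigma_\mu$ is linear, and is continuous from the weak topology to the trace norm. It is injective, because $\Sigma_\mu$ determines the entire function $\hat\mu$ on $[-1,1]$. Since $\log\det$ is strictly concave, there is a unique maximizer among all positive measures on $\mathcal I$ of mass $\rho L$. By symmetry it is even.

Finiteness follows by Smith's analyticity argument [8]. At a support point, $\langle\Sigma_\mu k_x,k_x\rangle>0$, so $\lambda<1$. On the other hand,
$$1\ge K(x)\ge1-\int\operatorname{sinc}^2(x-t)\,d\mu(t),\tag{12}$$
so $K(x)\to1$ at infinity. Thus $U$ is a nonzero entire function, and (3) gives $N<\infty$.

The eigenvalues $u$ of $\Pi$ lie in $(0,1)$ and sum to $L$. Since $\log(1+\rho u)>u\log(1+\rho)$, we get $F(\mu)\ge F(\mu_0)>L\log(1+\rho)$.

*Converse.* Take a uniform message and a uniform starting time. The signal in one window has a stationary second-moment kernel. Its spectral measure is the average line spectrum of the codewords, which lies in $[-W,W]$ and has mass at most $P$. A Gaussian input maximizes information under this covariance, so each window carries at most $TC^*(T)$ nats. The windows are independent given the message and the starting times. Their total information is therefore at most $JTC^*(T)$, and Fano's inequality gives the converse.

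*Achievability.* Let $R<C^*(T)$ and $\varepsilon>0$. By continuity, choose a continuous even spectral density in $[-W,W]$ with power below $P$, and finitely many orthonormal coordinates of the window, that together carry more than $TR$ nats. For large $J$, the i.i.d. Gaussian random code of size $\mathsf M=\lceil e^{JTR}\rceil$ for this vector channel has error probability below $\varepsilon$ under minimum-distance decoding.

Fix such a $J$. Draw $\mathsf M$ independent $T_0$-periodic stationary Gaussian waveforms, whose line powers are the samples of the density divided by $T_0$. As $T_0\to\infty$, their powers converge in probability to a number below $P$. Their autocorrelation converges locally uniformly to the chosen one, and its mean square at a uniform lag is $O(1/T_0)$.

Hence the $\mathsf MJ$ coordinate vectors converge jointly in law to the i.i.d. ensemble. The error probability is a bounded continuous function of these vectors. For large $T_0$, some realization therefore meets the power constraint and has error probability below $2\varepsilon$. ∎

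## Appendix B: Proof of Lemma 1

Since $\int_{\mathbb R}\langle\Sigma_\mu k_x,k_x\rangle dx=\rho L$, some $x\in\mathcal I$ has $\langle\Sigma_\mu k_x,k_x\rangle\le\rho$. Jensen's inequality gives $\lambda\ge K(x)\ge1/(1+\rho)$.

The function $g=K(\cdot,x_j)$ satisfies $g(x_j)=\lambda$ and $\|g\|^2+\int g^2d\mu=\lambda$. Also $|g'|\le\pi\|g\|\le\pi$. Thus $g\ge\lambda/2$ within distance $\lambda/(2\pi)$ of $x_j$, and this interval has mass at most $4/\lambda$. This bounds the mass of every unit interval. The Plancherel-Pólya inequality then gives $\|\Sigma_\mu\|\le C$.

Integrating (3) against $\mu$ yields
$$(1-\lambda)\rho L=\operatorname{tr}\frac{\Sigma_\mu^2}{1+\Sigma_\mu}\ge c\iint\operatorname{sinc}^2(x-t)\,d\mu(x)\,d\mu(t)\ge cL.$$
The last step is the Cauchy-Schwarz inequality over intervals of length $\frac12$. So $\lambda\le1-c$.

The part of the integral in (12) with $|t-x|\ge H$ is at most $C/H$. Choose $H$ so that this is at most $(1-\lambda)/2$. Both remaining claims then follow from (12) and (3). ∎

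## Appendix C: Proof of Theorem 2

For any two compactly supported finite positive measures, the resolvent identity reads
$$K_{\mu_1}(z)-K_{\mu_2}(z)=\int K_{\mu_1}(z,t)K_{\mu_2}(z,t)\,d(\mu_2-\mu_1)(t).\tag{13}$$
Let $\mu_2$ be a translate of $\mu_1$, and differentiate in the shift. This gives
$$K_{\mu_1}'(z)=\int\partial_t\big[K_{\mu_1}(z,t)^2\big]d\mu_1(t).\tag{14}$$

Put $g=(K_{\mu_0}-\frac1{1+\rho})\mathbb 1_{\mathcal I}$. For $0\le u\le1$, we have $0\le\frac1{1+\rho u}-\frac1{1+\rho}\le1-u$. Hence, on $\mathcal I$,
$$0\le g(x)\le1-\langle\Pi k_x,k_x\rangle\le\frac C{1+d(x)},$$
and $\|g\|_2\le C$. By (14), $K_{\mu_0}'(x)=\rho[K_{\mu_0}(x,a)^2-K_{\mu_0}(x,-a)^2]$. So $g$ has total variation at most $2\rho+2$.

Let $\nu=\mu-\mu_0$, which has total mass zero. By Lemma 1, the second derivative of $F$ along the segment from $\mu_0$ to $\mu$ is at most $-c\|\Sigma_\nu\|_{\rm HS}^2$. Therefore
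$$F(\mu)-F(\mu_0)\le\int g\,d\nu-c\|\Sigma_\nu\|_{\rm HS}^2,\qquad\|\Sigma_\nu\|_{\rm HS}^2=\int_{-1}^1(1-|t|)|\hat\nu(t)|^2dt.$$

Fix a Schwartz function $\phi$ with $\int\phi=1$ and $\operatorname{supp}\hat\phi\subset[-\frac12,\frac12]$. By Plancherel's theorem, $|\int g*\phi\,d\nu|\le C\|\Sigma_\nu\|_{\rm HS}$. For a unit step function $\chi$, we have $\int|\chi-\chi*\phi|\,d|\nu|\le C$, because $|\nu|$ is bounded on unit intervals. Since $g$ has bounded variation, superposition gives $\int|g-g*\phi|\,d|\nu|\le C$. Thus
$$F(\mu)-F(\mu_0)\le C+C\|\Sigma_\nu\|_{\rm HS}-c\|\Sigma_\nu\|_{\rm HS}^2\le C.$$
Together with (4), this proves (1). ∎

## Appendix D: Proof of Lemma 2

Let $\mu^h$ be $\mu$ shifted by $h$, let $K^h$ be its kernel, and put $\nu=\mu^h-\mu$. For a real function $\psi$, integrate (13) against $\psi^2d\nu$ and use (3):
$$\int\psi^2U\,d\mu^h+\int\psi^2U(\cdot-h)\,d\mu=-\iint\psi(x)^2K(x,t)K^h(x,t)\,d\nu(x)\,d\nu(t).$$
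The pointwise product $KK^h$ is a positive semidefinite kernel. Symmetrizing and dropping the term with $\psi(x)\psi(t)$, we obtain
$$\int\psi^2U\,d\mu^h+\int\psi^2U(\cdot-h)\,d\mu\le-\frac12\iint(\psi(x)-\psi(t))^2KK^h\,d\nu\,d\nu.\tag{15}$$

*Proof of (i).* Let $|h|\le H\le\sqrt\ell$. Take $\psi=0$ where $d\le\sqrt\ell$, $\psi=1$ where $d\ge\ell$, and $\psi$ affine in $\log d$ in between. Both terms on the left of (15) are nonnegative.

Put $m=\mu+\mu^h$. By Lemma 1, the kernels $k,K,K^h$ define uniformly bounded operators on $L^2(m)$. The Cauchy-Schwarz inequality and (8) bound the right side of (15) by
$$C\|[\psi,k]\|_{\rm HS}^2\le C\iint\frac{(\psi(x)-\psi(t))^2}{1+(x-t)^2}\,dm(x)\,dm(t)\le\frac C{\log\ell}.$$
In the last step, each of the $O(\log\ell)$ dyadic ranges of $d$ contributes $O(\log^{-2}\ell)$. Finally,
$$\int_{-H}^H\!\int\psi^2U\,d\mu^h\,dh=\int\psi(x)^2U(x)\,\mu([x-H,x+H])\,dx\ge c\int\psi^2U\,dx.$$

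*Proof of (ii).* Fix $\xi>a$, and put
$$u(x)=\frac1{\xi-x},\qquad v(x)=\frac1{\xi+x},\qquad\psi(x)=\frac{a^2-x^2}{\xi^2-x^2}.$$
For small $h$, the interior tones contribute nonnegative terms to the left of (15). Tones at $\pm a$ contribute $O(h^3)$, because $\psi(\pm a)=0$. Dividing by $h^2$ and letting $h\to0$ gives
$$\iint\partial_x\partial_t\big[(\psi(x)-\psi(t))^2K(x,t)^2\big]d\mu(x)\,d\mu(t)\le0.\tag{16}$$

The difference $\psi(x)-\psi(t)$ is a nonzero constant times $(x-t)[u(x)u(t)-v(x)v(t)]$. By (9), $\pi^2(x-t)^2K(x,t)^2=(\operatorname{Im}\overline{E(x)}E(t))^2$. For a real function $g$, define
$$\begin{aligned}Q(g)&=2\iint\partial_x\partial_t\big[g(x)g(t)(\operatorname{Im}\overline{E(x)}E(t))^2\big]d\mu\,d\mu\\&=\Big(\int(g|E|^2)'d\mu\Big)^2-\Big|\int(gE^2)'d\mu\Big|^2.\end{aligned}$$
Then (16) says that $Q(u^2)+Q(v^2)\le2Q(uv)$. By symmetry, $Q(u^2)=Q(v^2)$. Also $Q(uv)\le0$, because $(uv|E|^2)'$ is odd. Hence $Q(u^2)\le0$.

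Put $\Phi=\overline{\beta(\xi)}E-\alpha(\xi)\overline E$ on $\mathbb R$. By (11), the real-linear map $E\mapsto\Phi$ has determinant $-1$. So $Q$ is unchanged when $E$ is replaced by $\Phi$. Insert (5) and (9) in (14), and compare the coefficients of the exponentials:
$$2\pi^2A'(\xi)=\int(u^2|\Phi|^2)'d\mu,\qquad-4\pi^2(B'-2\pi iB)(\xi)=\int(u^2\Phi^2)'d\mu.$$
Thus $Q(u^2)\le0$ becomes
$$|A'(\xi)|\le2\,|B'(\xi)-2\pi iB(\xi)|\qquad(\xi>a).$$
By (6), if $C_1$ is large, then $|A'|\ge cr^{-2}$ somewhere on $[a+r,a+C_1r]$. Cauchy's estimate on the unit disc about that point proves (ii). ∎

## Appendix E: Proof of Lemma 3

*Two half-disc estimates.* Let $f$ be holomorphic near the closed upper half-disc with real center $x$ and radius $R$. Suppose $|f|\le C_0/\operatorname{Im}z$ on its arc. For $0<y,Y\le R$,
$$|f(x+iy)|\le\frac1\pi\int_{x-R}^{x+R}\frac{y|f(t)|\,dt}{(t-x)^2+y^2}+\frac{2C_0y}{R^2},\tag{17}$$
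$$\int_0^Y|f(x+iy)|\,dy\le C\int_{x-R}^{x+R}|f(t)|\,dt+\frac{CC_0Y}R.\tag{18}$$
Estimate (17) is the maximum principle, since the harmonic function $\sum_\pm\operatorname{Im}z/|z-x\pm R|^2$ equals $1/\operatorname{Im}z$ on the arc.

For (18), transfer the Fejér-Riesz inequality [20, Thm. 3.13] to the half-disc by a symmetric conformal map. It bounds the integral of a holomorphic function's modulus along the axis of symmetry by half its boundary integral. Apply it to $f(z)(1-(z-x)^2/R^2)e^{i(z-x)/Y}$, whose modulus on the arc is at most $2C_0R^{-1}e^{-\operatorname{Im}z/Y}$.

*Hyperbolic length.* By (9),
$$|E|^2-|E^\#|^2=4\pi yK(z,\bar z)\asymp\sinh2\pi y\qquad(y>0).\tag{19}$$
So $\Theta=E^\#/E$ maps the upper half-plane into the unit disc. By (10), $\Theta\to0$ as $y\to\infty$. Since $\Theta'=2\pi iK/E^2$,
$$\frac{|\Theta'|}{1-|\Theta|^2}\le C(|V|+e^{-2\pi y})\qquad(y\ge1).\tag{20}$$
Thus $\operatorname{artanh}|\Theta(z)|$ is at most the integral of the right side along any path in $\{y\ge1\}$ from $z$ to infinite height.

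Let $d=d(x)\to\infty$ and $1\le y\le\sqrt d$. We use a path with three pieces.

1. From $x+iy$ to $x+i\sqrt d$. By (18) with $R=d/2$ and Lemma 2(i), $\int|V|=o(1)$.
2. Along the curve $t+i\sqrt{d(t)}$ to $i\sqrt a$. Use (17) with $R=d(t)/2$ and integrate in $t$. This gives $\int|V|\le C/\log d+C/\sqrt d=o(1)$.
3. From $i\sqrt a$ upward. Put $f(z)=aV(az)$, so that $|f|\le C/y$ and $\int_{-1/2}^{1/2}|f|\to0$. By (17), every locally uniform limit of $f$ is $O(y)$ above $(-\frac14,\frac14)$, and so vanishes by reflection. By (18), $\int_0^Y|f(iy)|dy\le o(1)+CY$ for $Y\le\frac12$. By (6) and (7), $|f(iy)|\le C/y^2$ for $y\ge1$. Hence $\int|V|=o(1)$ here too.

Consequently,
$$|\Theta(x+iy)|\le Ce^{-2\pi y}+o(1)\qquad(d(x)\to\infty,\ 1\le y\le\sqrt{d(x)}).\tag{21}$$

*Global bounds.* The same paths bound $\operatorname{artanh}|\Theta(x+i)|$ when $d(x)$ exceeds a constant. The right side of (20) is bounded, so the bound extends to $|x|\le a+C$.

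Now let $|x|=a+t$ with $t\ge C$. If $t>a$, go straight up and use (6) and (7). If $t\le a$, choose $x'$ of the same sign with $d(x')=t$, and follow
$$x+i\ \to\ x+it/2\ \to\ x'+it/2\ \to\ x'+i.$$
The three integrals are bounded by (6), (7) and (18). So $|\Theta|\le1-c$ on $y=1$, and hence for all $y\ge1$.

By (19), $|E|\asymp e^{\pi y}$ for $y\ge1$. Since $|E(\bar z)|\le|E(z)|$ for $y>0$, the maximum principle in the strip $|y|\le1$ gives $|E|\le Ce^{\pi|y|}$ everywhere. Thus $E'$ is bounded in that strip. From $c\le K(x)\le|E(x)E'(x)|/\pi$ we get $|E|\ge c$ on and near $\mathbb R$. Formula (19) gives the same bound on the rest of $0\le y\le1$.

The bounds on $\alpha'$ and $\beta'$ now follow from (10). The identity
$$E'+i\pi E=e^{-i\pi z}\alpha'+e^{i\pi z}(\beta'+2\pi i\beta)$$
bounds $\beta$, and then $\alpha$, on the curve $D=1$. The maximum principle bounds them outside this curve.

*The limit.* Along any sequence with $d(x)\to\infty$, pass to a subsequence on which $\lambda$ converges and $E(x+\cdot)\to E_\infty$. By (21), $|E_\infty^\#|\le Ce^{-\pi y}$ for $y\ge1$. Hence $e^{i\pi z}E_\infty$ is bounded in the plane, and equals a constant $e_0$. By (9), $K(x+\cdot)\to|e_0|^2$. Lemma 2(i) forces $|e_0|^2=\lim\lambda$. ∎

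## Appendix F: Proof of Lemma 4

We construct a holomorphic function that is nearly negative on the band. Outside the band, it is close to a function whose imaginary part is an exact derivative.

*Outside the band.* Put $s=\beta^\#/\alpha$, so that $s'=2\pi iB/\alpha^2$ by (11). We choose $\ell_0\ge H+2$ so large that, on $\mathcal Q=\{|x|\ge b,\ y\ge0\}$,
$$|\alpha|\asymp1,\qquad|s|\le1-c.$$
This is possible by Lemma 3. Above a fixed height, use $\alpha=e^{i\pi z}E+O(e^{-2\pi y})$ and $s=\Theta+O(e^{-2\pi y})$. On the real axis, use $|\alpha|^2=1+|\beta|^2\le C$. In between, $\alpha'$ and $s'$ are $O(1/\ell_0)$.

On $\mathcal Q$, define
$$\Lambda=-\log(1-|s|^2),\qquad G_0=-2B\beta/\alpha.$$
Let $\partial=\partial/\partial z$. For real $|x|\ge b$, (11) gives $\Lambda=\log(1+|\beta|^2)\asymp|\beta|^2$ and
$$G_0=\frac i\pi\,\frac{\bar ss'}{1-|s|^2}=\frac i\pi\,\partial\Lambda,\qquad\operatorname{Im}G_0=\frac1{2\pi}\frac{d\Lambda}{dx}.\tag{22}$$

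*On the band.* Put $\kappa=1/\lambda-1\asymp1$, and define
$$M=\frac{2e^{i\pi z}\beta}E,\qquad G=UM\Big(1+\frac M{2\kappa}\Big)=\frac U{2\kappa}\big[(M+\kappa)^2-\kappa^2\big].$$
By (3), $U\beta$ is entire, and $U\beta^2$ has at most simple poles at $\pm a$. Apply the maximum principle on $\{D\le1\}$ to $U\beta$ and to $U\beta^2(z^2-a^2)/((z+2i)^2-a^2)$. It shows that $|U\beta|\le C$ on $\mathbb R$, and that $G$ is holomorphic and bounded by $C$ where $y\ge0$ and $|z\pm a|\ge1$. From (7) and Lemma 3,
$$|G|\le C|V||\beta|\quad(D\ge1,\ y\ge0),\qquad G=G_0+O(e^{-2\pi y})\ \text{ on }\mathcal Q.\tag{23}$$
By (11), $\operatorname{Re}M=1-|E|^{-2}$ on $\mathbb R$ away from the tones. So $\operatorname{Re}(M+\kappa)\to0$ as $d(x)\to\infty$. It follows that, as $d(x)\to\infty$,
$$|G(x)|\ge cU(x),\qquad\arg(-G(x))\to0\ \text{ wherever }G(x)\ne0.\tag{24}$$

*A contour integral.* For $y\ge0$, let $q=(z-b)/(z+b)$ with $\arg q\in[0,\pi]$, and put
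$$h=\frac{b^\gamma}{q^{-\gamma}-q^\gamma}.$$
This function is holomorphic in the upper half-plane and has the following properties:

- On $(-b,b)$, we have $|h|\asymp(b-|x|)^\gamma$ and $\operatorname{Im}h\ge\sin(\pi\gamma)|h|$.
- On each half-line $|x|\ge b$, it is real and increasing, with $h(\pm b)=0$.
- For $0<t\le a$, we have $h'(b+t)\ge ct^{\gamma-1}$.
- It is $O(|z|)$ at infinity, and $|h(\pm b+iy)|\le C(1+y)$.

Apply Cauchy's theorem to $Gh$ in the half-strip $\{|x|<b,\ y>0\}$, indented by unit semicircles at $\pm a$. Apply it also to $G_0h$ in the two quadrants of $\mathcal Q$. There is no contribution from infinity, because $G=O(y^{-2})$ in the half-strip and $G_0=O(|z|^{-3})$. By (23), the vertical sides cancel up to $O(1)$. Hence, for any constant $\ell_1\ge1$,
$$\int_{d(x)\ge\ell_1}Gh\,dx+\int_{|x|\ge b}G_0h\,dx=O(1).$$

Take imaginary parts, with $\ell_1$ large. By (24), the first term is at most $-c\int_{d\ge\ell_1}Ud^\gamma dx$. By (22) and integration by parts, the second is $-\frac1{2\pi}\int_{|x|\ge b}\Lambda h'\,dx$. Both terms are nonpositive, so both are bounded. This proves the lemma. ∎

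## Appendix G: Proof of Lemma 5

Write $\theta=\arg\zeta$.

**Step 1: Upper bounds.** We claim that, as $r\to\infty$ with $r/a\to0$, locally uniformly in $\zeta$,
$$|B(b+r\zeta)|\le r^{-\frac32-\frac\theta{2\pi}+o(1)}\quad(|\theta|<\pi),\qquad|\beta(b+r\zeta)|\le r^{-\frac12+\frac\theta{2\pi}+o(1)}\quad(0<\theta<\pi).\tag{25}$$

Let $v$ be a limit of $\log|B(b+r\zeta)|/\log r$ in the sense of (S). By (6), $v\le-1$. For fixed $n$, Lemma 4 shows that the mean of $U$ on $[b-nr,b-r/n]$ is $O(r^{-1-\gamma})$. Apply Poisson's inequality to $\log|V|\le0$, and use Jensen's inequality on this interval. Letting $n\to\infty$ and $\gamma\to1$, and using (7), we get $v\le-2\theta/\pi$ for $0<\theta<\pi$.

So $v$ has boundary values at most $-2$ on $\theta=\pi$, and at most $-1$ on $\theta=-\pi$. The Phragmén-Lindelöf principle gives $v\le-\frac32-\frac\theta{2\pi}$.

Similarly, a limit $v$ of $\log|\beta(b+r\zeta)|/\log r$ is nonpositive. The mean of $|\beta|^2$ on $[b+r/n,b+nr]$ is $O(r^{-\gamma})$. Poisson's inequality in the right quadrant of $\mathcal Q$ gives $v\le-\frac12(1-2\theta/\pi)$ there. The Phragmén-Lindelöf principle in the half-plane then gives $v\le-\frac12+\frac\theta{2\pi}$. Now (S) yields (25).

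**Step 2: A weighted inequality.** Let $G_\ell$ be the maximum of $|G|$ on the disc $|z-b-i\ell|\le\ell/2$. Steps 2–4 prove that
$$G_\ell\ge\ell^{-2-o(1)}.\tag{26}$$

Fix $0<\varepsilon<\tau$ and an integer $n\ge2/\tau$. Let $R\ge1$ be a parameter, and let $\ell$ be large in terms of $R$. All constants below are independent of $R$ and $\ell$. With $\zeta=z-b$, define
$$\Omega(\zeta)=\frac{\zeta^2(-i\zeta)^{1/2}}{(1-i\zeta/R)^{3/2-\varepsilon}(1+\zeta^2/\ell^2)^n},\qquad\omega(r)=\frac{r^{5/2}}{(1+r/R)^{3/2-\varepsilon}(1+r/\ell)^{2n}}.$$
On the real axis, $|\arg\Omega|\le(1-\varepsilon)\pi/2$ and $|\Omega|\asymp\omega(|\zeta|)$. For $0\le\theta\le\pi/4$, we have $|\zeta\Omega'/\Omega|\le C$. So there is a constant $\theta_0\in(0,\pi/4)$ such that $\operatorname{Re}\Omega\ge c\,\omega(|\zeta|)$ for $0\le\theta\le\theta_0$.

Let $r_*=2^{j_*+1}\in(a/2,a]$. Let $\mathcal S$ be the sector $\{0<\theta<\theta_0,\ |\zeta|<r_*\}$, and let $\mathcal R$ be its upper edge.

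Apply the residue theorem to $G\Omega$ in $\{\theta_0<\theta<\pi,\ |\zeta|<r_*\}$, indented at $z=a$. Apply Stokes' theorem to $(G_0-\frac i\pi\partial\Lambda)\Omega\,d\zeta$ in $\mathcal S$. By (22), the latter form vanishes on the real axis. The outer arcs contribute $O(r_*\omega(r_*))=o(1)$. Using (23) on $\mathcal R$, we obtain, for any large constant $j_0$,
$$\int_{-r_*}^{-2^{j_0}}G\Omega\,d\zeta-\frac2\pi\iint_{\mathcal S}\frac{|s'|^2\,\Omega}{(1-|s|^2)^2}=2\pi i\operatorname*{Res}_{\zeta=i\ell}G\Omega+O\Big(1+\int_{\mathcal R}|ss'|\,\omega\,|d\zeta|\Big).$$
By (24), the integrands of both terms on the left, taken with their signs, have nonpositive real part.

For $j_0\le j\le j_*$, let $\mathcal A_j=\{2^j\le|\zeta|\le2^{j+1}\}$ and $\omega_j=\omega(2^j)$. Put
$$m_j=\int_{2^j}^{2^{j+1}}U(b-t)\,dt+\iint_{\mathcal S\cap\mathcal A_j}|B|^2,\qquad q_j=4^{-j}+\sup_{\mathcal A_j\cap\{\theta_0/2\le\theta\le\pi\}}y|V|.$$
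We have $|s'|\asymp|B|$ on $\mathcal Q$. Take real parts, and bound the residue by an integral over $|\zeta-i\ell|=\ell/2$:
$$\sum_j\omega_jm_j\le C+CR^{3/2}\ell^{2+\varepsilon}G_\ell+C\int_{\mathcal R}|ss'|\,\omega\,|d\zeta|.\tag{27}$$

**Step 3: Absorbing the last term.** By Lemma 4, some $r\in[\ell^{1+\tau},2\ell^{1+\tau}]$ has $|s(b+r)|\le r^{-1/2+o(1)}$. Note that $r/a\to0$. Integrate $s'$ along the arc from $b+r$ to $b+ir$, and then down to $b+i\ell$. By (25),
$$|s(b+i\ell)|\le r^{-1/2+o(1)}+\ell^{-3/4+o(1)}.$$
Since $\varepsilon<\tau<\frac12$, this gives $\omega(\ell)|s(b+i\ell)|^2=o(1)$.

Let $2^J\le\ell<2^{J+1}$. By (7), the variation of $s$ on $\mathcal R\cap\mathcal A_j$ is at most $Cq_j$. Its variation on the arc from $\zeta=i\ell$ to $\mathcal R$ is at most $Cq_J$. Thus, on $\mathcal R\cap\mathcal A_j$,
$$|s|\le|s(b+i\ell)|+C\sum_{k\text{ between }j\text{ and }J}q_k,$$
with both endpoints included in the sum. For these $k$, we have $\omega_j\le C2^{-|j-k|}\omega_k$. Young's convolution inequality gives
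$$\int_{\mathcal R}|ss'|\,\omega\,|d\zeta|\le C+C\sum_j\omega_jq_j^2.\tag{28}$$

We next show that, for every $\delta>0$, there is $j_\delta$, independent of $L$, such that
$$q_j^2\le4\cdot16^{-j}+\delta\sum_{|k-j|\le1}(q_k^2+m_k)\qquad(j_\delta\le j<j_*).\tag{29}$$
Suppose this fails along a sequence with $j\to\infty$. Put $f(w)=2^jV(b+2^jw)/q_j$ on the upper half of the annulus $\frac12<|w|<4$. The failure of (29) has three consequences:

- Where $\arg w\ge\theta_0/2$, we have $|f|\le\delta^{-1/2}/\operatorname{Im}w$.
- Where $0<\arg w<\theta_0$, the functions $f$ are locally bounded, by (7) and the area term in $m_k$.
- The supremum of $|f|\operatorname{Im}w$ over $\{1\le|w|\le2,\ \arg w\ge\theta_0/2\}$ is at least $\frac12$.

Let $u$ be the integral of $U$ over the three dyadic intervals. Then $u\le q_j^2/\delta$, and $u\to0$ by Lemma 2(i). Hence
$$\int_{-4}^{-1/2}|f|=u/q_j\le\sqrt{u/\delta}\to0.$$
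By (17), $|f|\le o(1)/\operatorname{Im}w+C\operatorname{Im}w$ near $[-2,-1]$. Every locally uniform limit of $f$ therefore vanishes, by reflection. These two facts contradict the third consequence above, and (29) follows.

Multiply (29) by $\omega_j$ and sum. We have $\omega_{j+1}\asymp\omega_j$, $\omega_j\le2^{5j/2}$, $\omega_{j_*}\le1$ and $q_j\le C$. For small $\delta$, this yields
$$\sum_j\omega_jq_j^2\le C_\delta+C\delta\sum_j\omega_jm_j.$$
Fix $\delta$ small enough, and combine this with (27) and (28):
$$\sum_j\omega_jm_j\le C+CR^{3/2}\ell^{2+\varepsilon}G_\ell.\tag{30}$$

**Step 4: The left side of (30) is large.** If $R$ and $a/R$ are large, then
$$\sum_{R/4\le2^j\le4C_1R}m_j\ge R^{-9/4}.$$
Suppose not, and let $v$ be a limit of $\log|B(b+Rw)|/\log R$ along a sequence of counterexamples. By Lemma 2(ii) and (S), $v(w_0)\ge-2$ at some $w_0\in[1,C_1]$. The area term in $m_j$ gives $v\le-17/8$ in a small open upper half-disc centered at $w_0$. A half-disc is not thin at its center [21, Sec. 3.8], so $v(w_0)\le-17/8$. This is a contradiction.

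The left side of (30) is therefore at least $cR^{1/4}$. Fix $R$ so that this exceeds twice the first constant in (30). Then $G_\ell\ge c\,\ell^{-2-\varepsilon}$ for all large $\ell$. Since $\varepsilon$ is arbitrary, (26) holds.

**Step 5: Conclusion.** By (23), (25) and (26), there are points with $|\zeta_\ell-i|\le\frac12$ and
$$|V(b+\ell\zeta_\ell)|\ge\ell^{-\frac32-\frac{\arg\zeta_\ell}{2\pi}-o(1)}.$$
By (7) and (25), every limit of $\log|V(b+\ell\zeta)|/\log\ell$ lies below the harmonic function $-\frac32-\frac\theta{2\pi}$. By (S), it touches this function at an interior point. The maximum principle shows that the two coincide. ∎

## Appendix H: Proofs of Theorem 3 and Corollary 1

Fix a smooth nonincreasing function $\vartheta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

**Upper bound on $N$.** Every interior tone is a zero of $U$ of multiplicity at least two. Put $v=\log|U|-2\pi|y|$. This function is even in $x$ and in $y$, and equals $\log|V|$ for $y\ge0$.

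Let $\langle y\rangle$ be a smooth, positive, even function that equals $|y|$ for $|y|\ge1$. Define
$$\eta(z)=\vartheta\Big(\frac{|x|-b}{\langle y\rangle}\Big)\,\vartheta\Big(\frac{|y|}a-1\Big).$$
This is a nonnegative test function equal to $1$ on $\mathcal I$. Since $\frac1{2\pi}\Delta\log|U|$ counts the zeros of $U$,
$$2N-2\le2\int\eta(x)\,dx+\frac1{2\pi}\iint v\,\Delta\eta=2L+O(1)+\frac1{2\pi}\iint v\,\Delta\eta.\tag{31}$$

Any bounded range of heights contributes $O(1)$. Indeed, there $\Delta\eta$ is supported within a bounded distance of $\pm b$, while $|U(b)|\ge c$ and $|U|\le e^{2\pi|y|}$.

Each dyadic range $r\le|y|\le2r$, with $C\le r\le a$, contributes $O(\log r)$. To see this, apply the Harnack inequality to $\log|B(b+r\zeta)|-C$, using Lemma 2(ii) at a scale comparable to $r$. It gives a point with $|\zeta-i|\le\frac14$ at which $|B|$, and hence $|V|$, is at least $r^{-C}$. Now apply the Harnack inequality to $\log|V(b+r\zeta)|$, and use $|\Delta\eta|\le Cr^{-2}$.

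It follows that the region at distance more than $L^{1-\tau}$ from $\pm b$ contributes $O(\tau\log^2L+\log L)$, with a constant independent of $\tau$.

In the first quadrant, write $z=b+re^{i\theta}$. For $1\le y\le a$, we have $\eta=\eta_0(\theta):=\vartheta(\cot\theta)$, so that $\Delta\eta=r^{-2}\eta_0''(\theta)$. The function $\eta_0$ rises from $0$ to $1$ on $[\frac\pi4,\frac\pi2]$. Therefore
$$\int_0^\pi\Big(-\frac32-\frac\theta{2\pi}\Big)\eta_0''(\theta)\,d\theta=\frac1{2\pi}.$$
By Lemma 5, the range $r\le L^{1-\tau}$ contributes, in each of the four quadrants,
$$\Big(\frac1{2\pi}+o(1)\Big)\int_1^{L^{1-\tau}}\frac{\log r}r\,dr=\Big(\frac{(1-\tau)^2}{4\pi}+o(1)\Big)\log^2L.$$
Letting $\tau\to0$, we obtain $\iint v\,\Delta\eta=(\frac1\pi+o(1))\log^2L$. By (31),
$$N\le L+\Big(\frac1{4\pi^2}+o(1)\Big)\log^2L.$$

**Lower bound on $N$.** Let $\chi(x)=\vartheta(|x|-a+\ell_1)$, where the constant $\ell_1$ is so large that $\operatorname{Re}M\le-c$ on $\operatorname{supp}\chi$. We estimate $\int\chi\,d\arg\beta(x+i0)$ in two ways.

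First, write $\beta=\frac12Me^{-2\pi iz}(e^{i\pi z}E)$, and consider any subinterval of $\operatorname{supp}\chi$. The argument of $M$ increases by $\pi$ at each pole, and by at most $\pi$ on each remaining piece. Its total increase is thus at most $2\pi N+\pi$.

By Lemma 3, $\log(e^{i\pi z}E)$ has bounded real part for $y\ge0$, and its derivative is $O(1/(1+y))$. Move up to height $L$, across, and down. This shows that its imaginary part changes by $O(\log L)$ along the subinterval. The level sets of $\chi$ are intervals of length at least $L-C$, so
$$\int\chi\,d\arg\beta(x+i0)\le2\pi(N-L)+C\log L.\tag{32}$$

Second, put
$$g(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\chi(x)-\chi(t)}{(x-t)^2}\,dt.$$
Let $\tilde\chi\ge0$ be the Poisson extension of $\chi$ to both half-planes. Then $\int g=0$, and for every complex $w$,
$$\int g(x)\log|x-w|\,dx=-\pi\tilde\chi(w),\qquad\int\chi\,d\arg(x+i0-w)=\pm\pi\tilde\chi(w).$$
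The plus sign holds when $\operatorname{Im}w>0$, and the minus sign otherwise. Since $\beta$ is rational and all its poles are real, summing over its linear factors gives
$$\int\chi\,d\arg\beta(x+i0)\ge\int g\log|\beta|\,dx.\tag{33}$$

We have $|g|\le C$ and $\int|g|\le C\log L$. Also $g\ge0$ where $\chi=1$, and $g\le0$ where $\chi=0$. We split the right side of (33) into three parts.

- On $\operatorname{supp}\chi$, we have $|\beta|=|ME|/2\ge c$. For $|x|\ge b+a$, we have $|\beta|\le C$. So the sets $\{\chi=1\}$ and $\{|x|\ge b+a\}$ contribute at least $-C\log L$.
- The bounded intervals $a-\ell_1\le|x|\le b+1$ contribute at least $-C$. Indeed, $\log^+|\beta|\le C+|\log|U||$ there. The latter has bounded integral, because the functions $U(b+\cdot)$ form a normal family with $|U(b)|\ge c$.
- For $1\le t\le a$, we have $-g(b+t)=\frac1{\pi t}+O(t^{-2}+a^{-1})$. Using $\log u\le u$ and Lemma 4,
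$$\int_1^a|g(b+t)|\log\big(t^\gamma|\beta(b+t)|^2\big)\,dt\le C.$$
Hence each of the two intervals $b+1\le|x|\le b+a$ contributes at least
$$\frac\gamma2\int_1^a|g(b+t)|\log t\,dt-C=\frac\gamma{4\pi}\log^2L-O(\log L).$$

Combining these estimates with (32) and (33), we obtain
$$N\ge L+\frac\gamma{4\pi^2}\log^2L-C\log L.$$
Since $\gamma<1$ is arbitrary, Theorem 3 follows. ∎

**Proof of Corollary 1.** The $N$ eigenvalues $u$ of $\mathbf\Gamma$ lie in $[0,C]$ and sum to $\rho L$. On this range,
$$\log(1+u)\le\log(1+\rho)+\frac{u-\rho}{1+\rho}-c(u-\rho)^2.$$
Sum over the eigenvalues, and use $F(\mu)\ge L\log(1+\rho)$. This gives
$$\sum_j(p_j-\rho)^2+\sum_{j\ne l}p_jp_l\operatorname{sinc}^2(x_j-x_l)=\|\mathbf\Gamma-\rho\mathbf I\|_{\rm HS}^2\le C(N-L)=O(\log^2L).$$
Since $LP_j/P=p_j/\rho$, the first claim follows.

Let $g_j=x_{j+1}-x_j$. For each fixed $\varepsilon>0$, the same inequality shows that only $O(\log^2L)$ gaps are smaller than $1-\varepsilon$. So $\sum(1-g_j)_+=o(L)$. Also $\sum(g_j-1)\le L-N+1\le1$. Hence $\sum|g_j-1|=o(L)$. ∎
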